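# Tight Bounds on the Number of Added Inequalities in Linear Programming with Selective Addition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many inequalities must be added to solve a linear program when those not yet added are visible only through their residuals. Consider nondegenerate problems with $n$ variables, $m$ equalities and $k$ inequalities active at optimality, and allow $T$ evaluations of the residual vector. We show that the optimal worst-case number of additions for a randomized algorithm is $\Theta(k(m+k)\log n/\log T)$. This holds if $m+k\ge 9$, both $T$ and $n/T$ exceed a fixed polynomial in $(m+k)\log n$, and problems may have up to $n^{3(m+k)/k}$ inequalities. The algorithm is exact and its bound involves no condition number, but its arithmetic work is exponential in $m+k$.

We also show that an $n\times n$ zero-sum game whose equilibria together use at most $k$ rows and $k$ columns can be solved from $\mathcal O(nk^2\log n)$ entries in expectation, and that $\Omega(nk^2)$ entries are necessary for $k\ge9$ and $n\ge k^6$. The previous bounds were $\mathcal O(nk^5\operatorname{polylog} n)$ and $\Omega(nk)$.

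**Key Words:** Linear programming, selective addition of inequalities, query complexity, zero-sum games.

## 1 Introduction

We study linear programming (LP) problems in the primal-dual form

$$\begin{aligned}
&\min\ c^Tx &&\qquad \max\ b^Ty+q^Tz\\
&\text{s.t. } Ax=b,\ Px\ge q,\ x\ge0 &&\qquad \text{s.t. } A^Ty+P^Tz+s=c,\ z\ge0,\ s\ge0,
\end{aligned}\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $P\in\mathbb R^{\ell\times n}$. Often $\ell$ is very large while only a few inequalities, say $k$, are active at optimality. It is then natural to start without the inequalities, monitor their residuals $Px-q$, and add those that appear to matter. Ideally, not many more than $k$ would be added.

Cutting-plane methods [10], build-up methods [5] and constraint reduction [11] all rest on this idea. Engau and Anjos [6] integrate it into a primal-dual interior-point method and bound the iteration count in terms of the number of added inequalities. They point out that the approach is attractive only if this number is small, but they do not bound it. The classical bounds of Clarkson [4] and Vaidya [12] grow at least linearly with the dimension, however small $k$ is.

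Bounds with only logarithmic dependence on the dimension are known for matrix games. Grigoriadis and Khachiyan [8] solve a bounded $n\times n$ game to accuracy $\epsilon$ from $\mathcal O(\epsilon^{-2}\log n)$ rows and columns. A strict saddle point can be found exactly from $\mathcal O(n)$ entries [2]. Closest to our work, Maiti, Boczar, Jamieson and Ratliff [9] find all equilibria from $\mathcal O(nk^5\operatorname{polylog}n)$ entries if these equilibria use at most $k$ rows and $k$ columns. They also prove a lower bound of $\Omega(nk)$.

Our objective is to determine the price of not knowing the active set. Up to a logarithmic factor, which we also determine, it is the *product* of the number of active inequalities and the number of positive variables. Even without equality constraints, therefore, about $k^2$ additions may be needed. These results count accesses to $P$ and not arithmetic operations. Our algorithms enumerate subsets, so their running time is polynomial only for fixed support sizes.

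The rest of this introduction states the results and gives an example. Section 2 collects three lemmas. Section 3 presents the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Outline of Model and Main Results

**Definition 1** *A* selective-addition algorithm *is given $(A,b,c,q)$ and accesses $P$ through two operations. An* addition *chooses an index $i$ and returns row $i$ of $P$. An* evaluation *chooses any $x\in\mathbb R^n$ and returns the whole vector $Px-q$. The algorithm may be adaptive and randomized, and may compute arbitrarily with exact real numbers.*

An evaluation at a unit vector reveals a column of $P$. Hence $n$ evaluations reveal everything, and the question is what can be done with fewer.

**Assumption 1** *Problem (1) has an optimal solution.*

By the Goldman–Tucker theorem [7], there is then a *strictly complementary* optimal solution, meaning one with $x^*+s^*>0$ and $z^*+Px^*-q>0$. All such solutions have the same supports $R^*=\operatorname{supp}z^*$ and $C^*=\operatorname{supp}x^*$. The set $R^*$ consists of the inequalities active at every optimal solution, and $C^*$ of the variables positive in some optimal solution.

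**Assumption 2** *Integers $1\le k\le\ell$ and $1\le p\le n$ with $|R^*|\le k$ and $|C^*|\le p$ are given.*

We call (1) *nondegenerate* if its primal and dual optimal solutions are unique. In that case $|C^*|=m+|R^*|$. We write $\log$ for the binary logarithm.

**Theorem 1** *Let Assumptions 1 and 2 hold and let $\lambda\ge2$. Algorithm 1 returns a strictly complementary optimal solution after at most $2+2p\log n/\log\lambda$ rounds in expectation. Each round makes at most $k$ additions and at most $p\lceil\lambda(1+k\ln\ell)\rceil$ evaluations.*

The algorithm keeps a family of candidates for $C^*$. It samples some of them and adds the $k$ inequalities that give the best bound on the sample. With constant probability, these inequalities eliminate all but a fraction $1/\lambda$ of the family. The next theorem shows that this cannot be substantially improved.

**Theorem 2** *There is an absolute constant $C_0$ with the following property. Let $k\ge1$, $m\ge0$, $p=m+k\ge9$, $T\ge1$ and $n\ge C_0T(p\log n)^7$. For some $\ell\le n^{3p/k}$, consider the nondegenerate problems of dimensions $(m,n,\ell)$ with exactly $k$ active inequalities. Any selective-addition algorithm that makes at most $T$ evaluations and finds the optimal value of each such problem with probability at least $2/3$ must, in the worst case, add at least*

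$$\frac{kp\log n}{C_0\log(Tp\log n)}$$

*inequalities.*

Together, the two bounds give our main result.

**Theorem 3** *Let $k\ge1$, $m\ge0$ and $p=m+k\ge9$. Suppose that $T$ and $n/T$ are both at least $C_0(p\log n)^7$, where $C_0$ is a sufficiently large absolute constant. For nondegenerate problems with $k$ active inequalities and $\ell\le n^{3p/k}$, the worst-case number of additions necessary and sufficient to find the optimal solution with $T$ evaluations and success probability $2/3$ is*

$$\Theta\!\left(k(m+k)\,\frac{\log n}{\log T}\right).$$

The same ideas close the gap left in [9], up to one logarithm.

**Theorem 4** *Consider $n\times n$ zero-sum games, $n\ge2$, whose optimal strategies together use at most $k$ rows and at most $k$ columns.*

(a) *Without knowing $k$, one can find the set of all equilibria by reading $\mathcal O(k^2\log n)$ rows and columns, and thus $\mathcal O(nk^2\log n)$ entries, in expectation.*

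(b) *If $k\ge9$ and $n\ge k^6$, then any algorithm that finds the value with probability at least $2/3$ reads $\Omega(nk^2)$ entries in the worst case, even if the equilibrium is unique.*

### 1.2 An Example

To see where the product comes from, let $a^\circ$ and $j^\circ$ be unknown indices and consider, in nonnegative variables,

$$\min\ \sum_{a=1}^h t_a\quad\text{s.t.}\quad \sum_a w_a=1,\quad \sum_jx_j=1,\quad t_a\ge w_a-\mathbf 1[a=a^\circ]\,x_{j^\circ}\quad(a=1,\dots,h).$$

The optimal solution has $w_{a^\circ}=x_{j^\circ}=1$. Only one of the $h$ inequalities reveals $j^\circ$, so finding it by additions takes about $h/2$ attempts. Now take $g$ independent copies that share the variables $t_a$. The solution has $2g$ positive variables, and finding it takes about $gh/2$ additions.

This is not yet a lower bound in our model. All $gh$ inequalities are active, and one evaluation at a generic point reveals every unknown index. In Section 4 we make only $h$ of these inequalities active, and we hide the indices from evaluations by a small perturbation.

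## 2 Preliminaries and New Results

We write $[N]=\{1,\dots,N\}$, $e$ for the vector of ones, $e_j$ for a unit vector, and $\mathrm{TV}$ for total variation distance.

### 2.1 Restricted Problems

For $R\subseteq[\ell]$ and $C\subseteq[n]$, let $\mathrm{LP}(R,C)$ be problem (1) with all equalities, the inequalities in $R$, and the variables in $C$. Let $v(R,C)\in[-\infty,\infty]$ be its primal value. If this value is finite, put $\delta(R,C)=|\operatorname{supp}z|-|\operatorname{supp}x|$ for a strictly complementary solution of $\mathrm{LP}(R,C)$. Otherwise put $\delta(R,C)=0$. We order the pairs

$$V(R,C)=\big(v(R,C),\ \delta(R,C)\big)$$

lexicographically. Note that $V(R,C)$ can be computed from the rows $R$ alone, and also from the columns $C$ alone.

Call $R$ *complete* if $R\supseteq R^*$, and $C$ *complete* if $C\supseteq C^*$. Let $v^*$ be the optimal value of (1) and $V^*=(v^*,|R^*|-|C^*|)$. The idea of viewing a sparse solution as a saddle point of a matrix indexed by subsets is used for games in [9]. We need the following version for LP.

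**Lemma 2.1** *Let Assumption 1 hold.*

(a) *If $C$ is complete, then $V(R,C)\le V^*$, with equality if and only if $R$ is complete.*

(b) *If $R$ is complete, then $V(R,C)\ge V^*$, with equality if and only if $C$ is complete.*

**Proof.** If both sets are complete, then $(x^*,y^*,z^*,s^*)$ restricts to a strictly complementary solution of $\mathrm{LP}(R,C)$, so $V(R,C)=V^*$.

Let $C$ be complete and $R$ incomplete. Since $x^*$ is feasible for $\mathrm{LP}(R,C)$, we have $v(R,C)\le v^*$. In case of equality $x^*$ is optimal. The primal support of a strictly complementary solution then contains $C^*$, and by complementary slackness its dual support lies in $R\cap R^*$. Hence $\delta(R,C)<|R^*|-|C^*|$.

Let $R$ be complete and $C$ incomplete. Since $(y^*,z^*)$ is dual feasible for $\mathrm{LP}(R,C)$, we have $v(R,C)\ge v^*$. In case of equality it is dual optimal. The dual support then contains $R^*$ and the primal support lies in $C\cap C^*$. Hence $\delta(R,C)>|R^*|-|C^*|$. □

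**Lemma 2.2 (Stopping test)** *Let Assumption 1 hold. From the rows $I$ and columns $J$ of $P$, one can decide whether both $I$ and $J$ are complete and, if so, compute a strictly complementary solution of (1).*

**Proof.** Both sets are complete if and only if (1) has a strictly complementary solution with $\operatorname{supp}x\subseteq J$ and $\operatorname{supp}z\subseteq I$. For such vectors, $Px$ and $P^Tz$ involve only known entries. Maximize $\epsilon\le1$ over these vectors subject to primal and dual feasibility, equal objective values, $x+s\ge\epsilon e$ and $z+Px-q\ge\epsilon e$. The test succeeds exactly when this LP has a positive optimal value. □

### 2.2 Adaptive Measurements

The next lemma adapts an argument of Arias-Castro, Candès and Davenport [1]. Let $Y_1,\dots,Y_N$ be independent Gaussian vectors with covariance $\sigma^2I$. A deterministic procedure makes a bounded number of adaptive requests. A *measurement* chooses a vector $u$ and returns $u^TY_i$ for all $i$. An *inspection* chooses $i$ and returns $Y_i$. Let $u_1,u_2,\dots$ be the orthonormal vectors obtained from the measurement vectors by the Gram–Schmidt process.

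**Lemma 2.3** *Fix a coordinate $j$ and a vector $\alpha\in\mathbb R^N$ supported in a set $S$. Let $\mu_0$ be the law of the record of requests and answers when all means are zero. Let $\mu_1$ be this law when each $Y_i$ has mean $\alpha_ie_j$. Then*

$$\mathrm{TV}(\mu_0,\mu_1)\le\mu_0(\text{some } i\in S\text{ is inspected})+\frac{\|\alpha\|}{2\sigma}\Big(\mathbb E_{\mu_0}\sum_\nu (e_j^Tu_\nu)^2\Big)^{1/2}.$$

**Proof.** By linearity we may assume that the procedure measures the vectors $u_\nu$ themselves. Stop it just before its first inspection in $S$.

Given the record so far, the uninspected vectors are independent, and their components orthogonal to the previous measurements retain their original laws. Thus the conditional law of the next answer is the same in both cases, except for the numbers $u_\nu^TY_i$ with $i\in S$. These have variance $\sigma^2$ and means $0$ and $\alpha_ie_j^Tu_\nu$, respectively.

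By the chain rule, the relative entropy of the stopped record under $\mu_0$ with respect to $\mu_1$ is at most $\|\alpha\|^2(2\sigma^2)^{-1}\mathbb E_{\mu_0}\sum_\nu(e_j^Tu_\nu)^2$. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ bounds the distance between the stopped records by the second term of the claim. Finally, for every event $E$,

$$\mu_0(E)-\mu_1(E)\le\mu_0(\text{stopped})+\mu_0(E,\text{ not stopped})-\mu_1(E,\text{ not stopped}).\qquad\square$$

## 3 New Algorithms

Both algorithms evaluate only at unit vectors, that is, they read columns of $P$.

**Algorithm 1 (Selective Addition by Sampling Supports)**

**Step 1 (Initialization):** *Let $\mathcal C$ be the family of all $p$-subsets of $[n]$, and let $N=\lceil\lambda(1+k\ln\ell)\rceil$.*

**Step 2 (Evaluation):** *Draw $C_1,\dots,C_N$ independently and uniformly from $\mathcal C$, and read their columns.*

**Step 3 (Addition):** *For each $k$-subset $R$ of $[\ell]$, compute $f(R)=\min_iV(R,C_i)$. Add the inequalities of a maximizer $\hat R$ of $f$.*

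**Step 4 (Termination):** *Apply the stopping test to all known rows and columns, and stop if it succeeds.*

**Step 5 (Elimination):** *Replace $\mathcal C$ by $\{C\in\mathcal C: V(\hat R,C)<f(\hat R)\}$ and go to Step 2.*

Step 3 uses the columns just read, and Step 5 uses the rows just added.

### 3.1 Proof of Theorem 1

We first show that complete sets are never eliminated. Suppose that some $C_i$ is complete. By Lemma 2.1, $f(R)=V^*$ for complete $R$ and $f(R)<V^*$ otherwise. Thus $\hat R$ is complete and the algorithm stops. If no $C_i$ is complete, then $f(\hat R)>V^*$ by Lemma 2.1(b). Every complete $C$ then survives, because $V(\hat R,C)\le V^*$. In particular, $\mathcal C$ never becomes empty.

Next, fix a round. For each $k$-subset $R$, sort $\mathcal C$ by increasing $V(R,\cdot)$ and let $\mathcal C_R$ consist of the first $\lceil|\mathcal C|/\lambda\rceil$ members. Call the round *good* if the sample meets every $\mathcal C_R$. Whatever happened earlier, the round fails to be good with probability at most

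$$\ell^k(1-1/\lambda)^N\le\exp(-1)<1/2.$$

In a good round that reaches Step 5, every survivor strictly precedes a member of $\mathcal C_{\hat R}$. Hence fewer than $|\mathcal C|/\lambda$ sets survive. Since initially $|\mathcal C|\le n^p$, at most $p\log n/\log\lambda$ good rounds reach Step 5. The expected number of rounds is therefore at most $2(1+p\log n/\log\lambda)$. Each round reads at most $k$ rows and $pN$ columns. □

### 3.2 Proof of Theorem 4(a)

If rows and columns are equally expensive, it is better to eliminate pairs of supports. We compare two pairs as in the classical symmetrization of a game [3].

**Algorithm 2 (Selective Addition by Sampling Pairs)**

**Step 1 (Initialization):** *Let $\mathcal S$ be the family of all pairs $(R,C)$ with $|R|=k$ and $|C|=p$.*

**Step 2 (Addition and Evaluation):** *Draw $(R,C)$ uniformly from $\mathcal S$ and read these rows and columns. Stop if the stopping test succeeds.*

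**Step 3 (Elimination):** *Keep only the pairs $(R',C')\in\mathcal S$ with $V(R',C)>V(R,C')$. If none remains, report failure. Otherwise go to Step 2.*

**Lemma 3.1** *Under Assumption 1, Algorithm 2 ends after at most $k\log\ell+p\log n+3$ rounds in expectation. If Assumption 2 also holds, it does not fail.*

**Proof.** Of any two pairs, at most one survives when the other is drawn, and the drawn pair never survives. Thus each round at least halves the expected size of $\mathcal S$. The probability of more than $i$ rounds is at most $2^{-i}\ell^kn^p$, which gives the first claim.

If $R'$ and $C'$ are complete, then $V(R',C)\ge V^*\ge V(R,C')$ by Lemma 2.1. One of these inequalities is strict unless $R$ and $C$ are both complete, in which case the algorithm has stopped. □

Now run Algorithm 2 with $k=\min\{K,\ell\}$ and $p=\min\{K,n\}$ for $K=1,2,4,\dots$ until it succeeds. With $K^*=\max\{1,|R^*|,|C^*|\}$, this reads $\mathcal O((K^*)^2\log(2n\ell))$ rows and columns in expectation.

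A game $G$ in which the column player maximizes is the problem

$$\min\ t^--t^+\quad\text{s.t.}\quad Gx-(t^+-t^-)e\ge0,\quad e^Tx=1,\quad (x,t^+,t^-)\ge0.$$

Here $R^*$ is the set of rows used by optimal strategies, and $C^*$ is the corresponding set of columns together with $t^+$ and $t^-$. So $K^*\le k+2$ for the games of Theorem 4. On termination we know the value and all these rows and columns, and they determine both sets of optimal strategies. □

## 4 Lower Bounds

### 4.1 The Hard Problems

Let $p=m+k\ge9$, $h=\lceil2k/3\rceil$ and $B=p-h=m+\lfloor k/3\rfloor$. We will choose integers $L\ge1$ and $r\ge\max\{h,2\}$ with $pr^{2L}\le n$. Put

$$H=BL,\qquad g=\lfloor H/3\rfloor,\qquad M=2(h+H),\qquad\Gamma=4nLM.$$

Then $B\ge\max\{3,p/4\}$ and $g\ge H/5$, so that

$$gh\ge kpL/30.\tag{2}$$

**Variables.** There are $H$ *cells*. Cell $\beta$ consists of the $r^2$ *positions* $(\beta,u_1,u_2)$ with $u_1,u_2\in[r]$. The cells are divided into $B$ *blocks* of $L$ cells. Each block has one variable, of cost $\Gamma$, for every way of selecting one position in each of its cells. For a position $j$, let $\xi_j$ be the sum of the variables that select $j$.

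There are also variables $t_1,\dots,t_h$ of cost $1$. We bring the number of variables to $n$ with variables of cost $\Gamma$ that occur in no constraint.

**Block constraints.** In each of the first $m$ blocks the variables sum to $1$. In each of the other $k-h$ blocks they sum to at least $1$.

**Hidden indices.** For each *group* $\gamma\in[g]$, draw $a_\gamma,\kappa_\gamma\in[h]$ independently and uniformly. Independently of these, draw positions $j_1,\dots,j_g$ uniformly subject to lying in distinct cells among $g+1,\dots,H$. Write $\omega_\gamma=(j_\gamma,a_\gamma,\kappa_\gamma)$ and $\omega=(\omega_1,\dots,\omega_g)$. Given the hidden indices of the other groups, $j_\gamma$ is uniform over $(H-2g+1)r^2$ positions. This number is at least

$$F:=Hr^2/3\ge r^2.$$

**Main inequalities.** Partition $[H]\times\{1,2\}$ into possibly empty sets $D_1,\dots,D_h$ of size at most $d=\lceil2H/h\rceil$. For a map $\varphi:D_a\to[r]$, define a vector $\pi_\varphi\ge0$ on the positions by

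$$\pi_\varphi(\beta,u_1,u_2)=\big|\{i\in\{1,2\}:(\beta,i)\in D_a,\ \varphi(\beta,i)=u_i\}\big|.$$

For all $\gamma\in[g]$, $a,\kappa\in[h]$ and $\varphi:D_a\to[r]$, row $(\gamma,a,\kappa,\varphi)$ is

$$t_a+\pi_\varphi^T\xi-M\sum_{u_1,u_2:\ \min\{u_1,h\}=a}\xi_{(\gamma,u_1,u_2)}+M\,\mathbf 1[a=a_\gamma]\,\xi_{j_\gamma}\ \ge\ 1.\tag{3}$$

The index $\kappa$ only creates copies. We say that this row belongs to group $\gamma$ and to *class* $(\gamma,a)$. The total number of inequalities satisfies

$$\ell\le B+gh^2r^d.\tag{4}$$

Let $P^0$ be the resulting inequality matrix. Let $P^{-\gamma}$ be obtained by deleting the last term on the left of (3) from the rows of group $\gamma$. Note that $P^{-\gamma}$ does not depend on $\omega_\gamma$.

**Marked positions and rows.** We mark one position in each cell: the positions $(\gamma,a_\gamma,1)$ and $j_\gamma$ for $\gamma\in[g]$, and $(\beta,1,1)$ in every remaining cell. Let $\varphi_a:D_a\to[r]$ list the corresponding coordinates of the marked positions.

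For $\gamma\in[g]$ and $\theta\in\{1,2\}$, the matrix $P^{\gamma,\theta}$ arises from $P^0$ as follows. For each $a\in[h]$, subtract $(\theta+|D_a|)\xi_{j_\gamma}$ from the left side of row $(\gamma,a,\kappa_\gamma,\varphi_a)$. These $h$ rows are called *marked*.

**Noise.** Attach to every class and to every main row an independent centered Gaussian vector indexed by the positions, with covariance $\sigma^2I$, where

$$\sigma^{-2}=16M^2\ln(200n\ell).$$

To the left side of each main row add $(Y+Y')^T\xi$, where $Y$ belongs to its class and $Y'$ to the row itself. We call the noise *small* if all entries of all these sums $Y+Y'$ are at most $1/(2M)$ in absolute value.

Each entry violates this bound with probability at most $2\exp(-1/(16M^2\sigma^2))=1/(100n\ell)$. Since there are $Hr^2\le n$ positions, the noise is small with probability at least $0.99$.

**Lemma 4.1** *With matrix $P^{\gamma,\theta}$ and small noise, the problem is nondegenerate and has exactly $k$ active inequalities. Its optimal value is within $h/4$ of $\Gamma B+(1+\theta)h$.*

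**Proof.** In each block, give value $1$ to the variable that selects the marked positions, and $0$ to the others. Then $\xi$ is the indicator vector of the $H$ marked positions, and the two terms with factor $M$ in (3) cancel in every row.

Without $t_a$ and the noise, the left side of an unmarked main row is $\pi_\varphi^T\xi\ge0$. For a marked row it is $|D_a|-(\theta+|D_a|)=-\theta$. The noise changes each of these numbers by at most $H/(2M)\le1/4$. Choose $t_a$ to make marked row $a$ active, so that $|t_a-(1+\theta)|\le1/4$. Every unmarked main row then has residual at least $1/2$. Hence the point is feasible, and its active inequalities are the $h$ marked rows and the $k-h$ block inequalities.

For the dual, give multiplier $1$ to the marked rows and $0$ to the other main rows. Each $t_a$ then has reduced cost zero. In the sum of the marked rows without noise, the coefficient of $\xi_j$ for a position $j$ in cell $\beta$ is

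$$\rho(j)-M\,\mathbf 1[\beta=\gamma]+(M-\theta h-2H)\,\mathbf 1[j=j_\gamma].$$

Here $\rho(j)\in\{0,1,2\}$ counts the coordinates $u_1,u_2$ in which $j$ agrees with the marked position of its cell. Because $M-\theta h-2H=(2-\theta)h\ge0$, the marked position has the largest coefficient in its cell, by a margin of at least $1$. The noise changes each coefficient by at most $h/(2M)\le1/4$, so a margin of $1/2$ remains.

Give each block constraint the multiplier $\Gamma$ minus the sum of the coefficients of its $L$ marked positions. Each coefficient is at most $h+3\le M$, so this multiplier is positive. The chosen variable of each block now has reduced cost zero, and every variable with value zero has positive reduced cost.

We have found a strictly complementary optimal pair. By complementary slackness, any optimal pair vanishes outside the same supports and satisfies the same equations. These equations determine first the block variables and then the $t_a$. In the dual they determine first the multipliers of the marked rows and then those of the blocks. Thus both solutions are unique, and the optimal value is $\Gamma B+\sum_at_a$. □

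### 4.2 Reduction to a Single Group

By a *row access* we mean an addition or, for Theorem 4(b), a query of one entry in a row. Consider an algorithm with at most $Q$ row accesses. By halting it when necessary, we may assume that it respects its budgets on every input.

Fix its random bits and an integer $\tau\ge0$. The *$\gamma$-run* is the run of the algorithm, cut off just before the $(\tau+1)$st access to a row of group $\gamma$. For a matrix $X$, let $\mu_\gamma(X)$ be the law of the record of the $\gamma$-run on $X$ with noise.

**Lemma 4.2** *Suppose that $Q\le g(\tau+1)/10$ and that, for all random bits and all $\gamma$,*

$$\mathbb E_\omega\,\mathrm{TV}\big(\mu_\gamma(P^{-\gamma}),\mu_\gamma(X)\big)\le0.04\qquad\text{for } X=P^0,\ P^{\gamma,1},\ P^{\gamma,2}.\tag{5}$$

*Then, on some problem of Lemma 4.1, the algorithm finds the optimal value with probability less than $2/3$.*

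**Proof.** Choose $\gamma$ uniformly. Let $w_\theta$ be the probability, over $\gamma$, $\omega$, the noise and the random bits, that the output on $P^{\gamma,\theta}$ exceeds $\Gamma B+5h/2$. If the conclusion were false, Lemma 4.1 would give $w_2\ge0.99\cdot2/3=0.66$ and $w_1\le0.34$. Hence $w_2-w_1\ge0.32$.

The full run on $P^0$ does not depend on $\gamma$, and it accesses at most $Q/(\tau+1)$ groups more than $\tau$ times. So the $\gamma$-run on $P^0$ is cut off with probability at most $0.1$.

By (5) and the triangle inequality, the $\gamma$-run on $P^{\gamma,2}$ is cut off with probability at most $0.18$. Likewise, the $\gamma$-runs on $P^{\gamma,1}$ and $P^{\gamma,2}$ have average distance at most $0.08$. A run that is not cut off determines the output. Therefore $w_2-w_1\le0.26$, a contradiction. □

### 4.3 Proof of Theorem 2

Let $\Lambda=p\log n$ and $r=\lceil C_1\sqrt T\Lambda^3\rceil$, where $C_1\ge1$ is an absolute constant fixed below. If $C_0\ge4C_1^2$, then $pr^2\le n$. Let $L\ge1$ be the largest integer with $pr^{2L}\le n$. Since $n\ge p^2$,

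$$\frac{\log n}{8\log r}\le L\le\log n.\tag{6}$$

In particular $h+H\le\Lambda$, so $B+gh^2\le\Lambda^3\le n$. Also $r^d\le n^{B/h+1/2}$ and $B/h\le3p/(2k)$. Thus (4) gives $\ell\le n^{3p/k}$, and consequently $M^2/\sigma^2=\mathcal O(\Lambda^5)$.

We verify (5) for $\tau=\lfloor h/100\rfloor$. Fix $\gamma$ and the hidden indices of the other groups, and hence $P^{-\gamma}$. The $\gamma$-run can be simulated by a procedure as in Section 2.2 that acts on the noise vectors. An evaluation needs one measurement, with the vector $\xi$. The addition of a main row needs two inspections, one for the row and one for its class.

Replacing $P^{-\gamma}$ by $X$ is equivalent to changing the means of some noise vectors. The vector of class $(\gamma,a_\gamma)$ receives mean $Me_{j_\gamma}$. If $X=P^{\gamma,\theta}$, then in addition the vector of marked row $a$ receives mean $-(\theta+|D_a|)e_{j_\gamma}$. Since $\sum_a(\theta+|D_a|)\le M$, Lemma 2.3 applies with $j=j_\gamma$ and $\|\alpha\|^2\le2M^2$. We take $S$ to consist of class $(\gamma,a_\gamma)$ and the rows of group $\gamma$ with $\kappa=\kappa_\gamma$.

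When all means are zero, the run is independent of $\omega_\gamma$. It inspects a member of $S$ only by adding a row of group $\gamma$ with $a=a_\gamma$ or $\kappa=\kappa_\gamma$. On average over $\omega_\gamma$, this has probability at most $2\tau/h\le0.02$.

Moreover, there are at most $T$ unit vectors $u_\nu$, so the average of $\sum_\nu(e_{j_\gamma}^Tu_\nu)^2$ is at most $T/F$. By Lemma 2.3 and Jensen's inequality, the left side of (5) is at most

$$0.02+\frac M\sigma\sqrt{\frac TF}\ \le\ 0.02+\frac{\mathcal O(\Lambda^{5/2})}{C_1\Lambda^3}.$$

This is at most $0.04$ for a sufficiently large $C_1$.

By Lemma 4.2, a successful algorithm needs more than $gh/1000$ additions. The theorem now follows from (2), (6) and $\log r=\mathcal O(\log(T\Lambda))$, after enlarging $C_0$. □

### 4.4 Proof of Theorem 4(b)

Take $m=0$, $L=1$ and $r=\lfloor\sqrt{n/k}\rfloor\ge k$. The block variables are now the positions themselves, and $F\ge n/48$. Since $2B\le h$, we have $d=1$. Thus (4) gives $\ell\le k+k^3\sqrt n/9\le n$. We pad to $n$ rows with copies of the inactive inequality $2t_1\ge1$.

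All right-hand sides equal $1$ and all costs are positive. Dividing each column by its cost therefore gives a problem $\min\{e^Tx:Gx\ge e,\ x\ge0\}$ with the same optimal value $v>0$. The game $G$ has value $1/v$, and its optimal strategies are the optimal primal and dual solutions divided by $v$. For the problems of Lemma 4.1, it has a unique equilibrium, with $k$ rows and $k$ columns. Querying an entry of $G$ amounts to querying the same entry of the inequality matrix.

We verify (5) for $\tau=\lfloor hF/100\rfloor$. Use the same noise for $P^{-\gamma}$ and $X$. The two inputs differ only in column $j_\gamma$, and only in rows of group $\gamma$ with $a=a_\gamma$ or $\kappa=\kappa_\gamma$. The two runs agree until such an entry is queried. The $\gamma$-run on $P^{-\gamma}$ is independent of $\omega_\gamma$, given the other hidden indices. So it queries such an entry with probability at most $2\tau/(hF)\le0.02$.

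By Lemma 4.2 and (2), more than $ghF/1000=\Omega(nk^2)$ queries are needed. □

### 4.5 Proof of Theorem 3 and Discussion

In the range of Theorem 3 we have $\log(Tp\log n)\le2\log T$, so the lower bound follows from Theorem 2.

For the upper bound, run Algorithm 1 with $\lambda=\sqrt T$. It makes $\mathcal O(kp\log n/\log T)$ additions in expectation. Since $k\ln\ell\le3p\ln n$, it makes $\mathcal O(\sqrt T\,p^3\log^2n)$ evaluations in expectation, which is at most $T/10$ for large $C_0$. Halt it if it would exceed $T$ evaluations or ten times the bound on its expected additions. By Markov's inequality, it succeeds with probability at least $0.8$. □

We add three observations on the scope of Theorem 2.

(i) A cutting-plane method that evaluates the residuals once per round, and then stops or adds at least one inequality, makes at most one more evaluation than additions. Take $T=\lceil kp\log n\rceil+1$. For large $n$, such a method adds $\Omega(kp\log n/\log(p\log n))$ inequalities in the worst case, under any selection rule allowed by Definition 1.

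(ii) The method of Engau and Anjos [6] uses the dropped inequalities only through their residuals along each step, which two evaluations provide. The bound therefore applies to methods of this kind as long as they take at most $T/2$ steps.

(iii) A well-centered feasible starting point, as assumed in [6], does not help. Consider the relaxation without inequalities and its central point for barrier parameter $\mu$. This point has $t_a=\mu$, is uniform on each equality block, and equals $\mu/\Gamma$ elsewhere. With small noise, all coefficients are at most $2LM$ in absolute value, so each main row has left side at least $\mu/2-2LMm$. For large $\mu$ the point satisfies all inequalities strictly, and it does not depend on the hidden data.

## 5 Concluding Remarks

For nondegenerate problems in the range of Theorem 3, selective addition requires $\Theta(k(m+k)\log n/\log T)$ inequalities in the worst case. The number of variables enters only through its logarithm, and with $T=n^\epsilon$ evaluations for fixed $0<\epsilon<1$ it disappears from the bound. On the other hand, no rule based on residuals avoids the factor $m+k$. A guarantee close to $k$ must therefore use further structure of the inequalities.

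Two questions remain open. The first is whether a number of additions and evaluations polynomial in $k$, $p$ and $\log(n\ell)$ can be achieved with polynomial arithmetic work. The second is whether the factor $\log n$ in the entry bound of Theorem 4(a) is needed for general $k$.

## References

[1] Arias-Castro, E., Candès, E.J., Davenport, M.A.: On the fundamental limits of adaptive sensing. IEEE Trans. Inform. Theory **59**(1), 472–481 (2013)

[2] Bienstock, D., Chung, F., Fredman, M.L., Schäffer, A.A., Shor, P.W., Suri, S.: A note on finding a strict saddlepoint. Amer. Math. Monthly **98**(5), 418–419 (1991)

[3] Brown, G.W., von Neumann, J.: Solutions of games by differential equations. In: Contributions to the Theory of Games I, pp. 73–79. Princeton University Press (1950)

[4] Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**(2), 488–499 (1995)

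[5] den Hertog, D., Roos, C., Terlaky, T.: A build-up variant of the logarithmic barrier method for LP. Oper. Res. Lett. **12**(3), 181–186 (1992)

[6] Engau, A., Anjos, M.F.: A primal-dual interior-point algorithm for linear programming with selective addition of inequalities. Les Cahiers du GERAD G–2011–44 (2011)

[7] Goldman, A.J., Tucker, A.W.: Theory of linear programming. In: Linear Inequalities and Related Systems, pp. 53–97. Princeton University Press (1956)

[8] Grigoriadis, M.D., Khachiyan, L.G.: A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett. **18**(2), 53–58 (1995)

[9] Maiti, A., Boczar, R., Jamieson, K., Ratliff, L.J.: Query-efficient algorithm to find all Nash equilibria in a two-player zero-sum matrix game. arXiv:2310.16236

[10] Mitchell, J.E.: Polynomial interior point cutting plane methods. Optim. Methods Softw. **18**(5), 507–534 (2003)

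[11] Tits, A.L., Absil, P.-A., Woessner, W.P.: Constraint reduction for linear programs with many inequality constraints. SIAM J. Optim. **17**(1), 119–146 (2006)

[12] Vaidya, P.M.: A new algorithm for minimizing convex functions over convex sets. Math. Programming **73**, 291–341 (1996)
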